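# A SHORT PROOF OF RATES IN EMPIRICAL BAYES ESTIMATION WITH NON-IDENTICAL COMPONENTS

Claude

*Autonomous unpublished manuscript*

## —NORMAL COMPONENTS WITH BOUNDED SAMPLE SIZES—

## Abstract

This paper gives a short proof of the rates found by O'Bryan and Susarla (1976) for empirical Bayes estimation of a normal mean $\theta$, with unit variance and squared-error loss, when the component sample sizes vary but do not exceed $\bar m$. A retracted ratio of density estimates minimizes an estimated posterior loss. Its excess risk can therefore be bounded linearly in the errors of those estimates, without studying the set where the marginal density is small.

For priors on $[0,1]$, we show that the rule of O'Bryan and Susarla with parameter $0<a<1$ has excess risk $O(n^{-1/((2+a)\bar m)}(\log n)^4)$, in place of their $O(n^{-a/((2+a)\bar m)}(\log n)^2)$. If only $\mathrm E[\theta^2]<\infty$, a different retraction gives $O(n^{-1/(3\bar m)}(\log n)^3)$. This single bound improves both their rate for $[0,1]$ and their logarithmic rate under $\mathrm E[|\theta|^{2+\gamma}]<\infty$. Their unretracted rule, with a misprint corrected, also has a polynomial rate when $\mathrm E[\theta^2]<\infty$.

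## 1. Introduction

In this paper we return to the empirical Bayes estimation problem with normal components of unequal sample sizes, for which O'Bryan and Susarla [6] obtained rates of risk convergence. Their argument has two costly steps. (1) An estimated ratio is compared with the true ratio, so that the mean squared errors are divided by the square of a small threshold. (2) The comparison leaves a remainder on the set where the marginal density is below the threshold. This remainder needs one lemma for bounded $\theta$, for which they refer to Susarla [10], and another for unbounded $\theta$. Our purpose is to replace both steps by one elementary comparison of losses, Lemma 3.1.

The decomposition of [6] is of a kind still in use; see Zhao and Sugasawa [13], Theorem 3.2. Faster rates are known for identical components (Singh [9], Jiang and Zhang [4], Chen and Wu [1]) and, with unequal variances, for the risk averaged over the components (Jiang [3]). Those results do not give rates for a single component whose sample size may exceed all the earlier ones.

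The density estimates used below are those of [6]; see Zhang [12] for Fourier estimates with equal variances. The idea of minimizing an estimated posterior loss, and bounding the excess risk by the error in that loss, is classical. It appears in Robbins [8], and Johns and Van Ryzin [5] used it for rates in two-action problems. It is also the basic inequality of empirical risk minimization, which Jana, Polyanskiy, Teh and Wu [2] applied to Poisson components. Xie [11] minimizes a Fourier estimate of the posterior loss and relates the squared-error case to kernel rules. What is added here is the observation that this idea proves and strengthens the theorems of [6].

Let $(\theta_j,\boldsymbol X_j)$, $j\ge1$, be independent, with $\theta_j$ distributed according to an unknown $G$. Given $\theta_j$, the $m(j)$ coordinates of $\boldsymbol X_j$ are iid $N(\theta_j,1)$, and $\bar X_j$ is their average. We assume throughout that, for given positive integers $\ell$ and $\bar m$,

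$$\ell\le m(j)\le\bar m\quad\text{for all }j,\qquad\text{and we put}\quad\rho=\ell/\bar m. \tag{1.1}$$

The two cases treated in [6] are $\ell=1$ (arbitrary bounded sample sizes) and $\ell=\bar m$ (equal sample sizes). Write $m$, $\theta$ and $X$ for $m(n+1)$, $\theta_{n+1}$ and $\bar X_{n+1}$. With $R^m(G)$ the Bayes risk for sample size $m$, the excess risk of $t_n=t_n(\boldsymbol X_1,\dots,\boldsymbol X_{n+1})$ is

$$D(t_n,G)=\mathrm E[(t_n-\theta)^2]-R^m(G).$$

DEFINITION. Following [6], we call $\{t_n\}$ a.o. $(r(n))$ if $D(t_n,G)\le c\,r(n)$ for some constant $c$ and all $n\ge2$.

Theorems 3.1, 3.2 and 4.1 of [6] make the following assertions about the rules constructed there.

**(A)** If $G$ is supported on $[0,1]$ and $0<a<1$, the retracted rules are a.o. $(n^{-a\rho/(2+a)}(\log n)^2)$.

**(B)** If $\mathrm E[|\theta|^{2+\gamma}]<\infty$ for some $\gamma>0$, the unretracted rules are a.o. $((\log n)^{-\gamma/(2+\gamma)})$.

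Theorem 4.1 below attains both rates with one rule. Theorem 3.1 and Corollary 4.1 prove (A) and (B) for the rules of [6] themselves.

The variable $W=\theta-X$ is $N(0,1/m)$ and independent of $\theta$. If $f$ is its density, then $X$ has density $p(x)=\int f(\theta-x)\,dG(\theta)$. Differentiating under the integral gives Tweedie's formula (see Robbins [7]):

$$q(x):=\frac{p'(x)}m=\int(\theta-x)f(\theta-x)\,dG(\theta),\qquad g(x):=\frac{q(x)}{p(x)}=\mathrm E[W\mid X=x]. \tag{1.2}$$

Since $X$ is sufficient, $X+g(X)$ is the Bayes rule. Write $\|U\|=(\mathrm E[|U|^2])^{1/2}$. If the function $\hat g$ is constructed from $\boldsymbol X_1,\dots,\boldsymbol X_n$, which are independent of $(W,X)$, the orthogonality property of conditional expectation gives

$$D(X+\hat g(X),G)=\|\hat g(X)-g(X)\|^2. \tag{1.3}$$

In what follows $n\ge2$, and $C$ denotes a constant that depends only on $\bar m$ and may change from place to place. We abbreviate

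$$B=1+\log n,\qquad \varepsilon=n^{-\rho/2}\log n,$$

and note that $B\le C\log n$ and $n^{-1}\le C\varepsilon$.

## 2. Estimation of the marginal density and its derivative

Let $\psi$ be the characteristic function of $G$, so that $X$ has characteristic function $e^{-u^2/(2m)}\psi(u)$. With $T=(\ell\log n)^{1/2}$, define

$$\hat\psi(u)=\frac1n\sum_{j=1}^n e^{iu\bar X_j+u^2/(2m(j))},\qquad \hat p(x)=\frac1{2\pi}\int_{-T}^Te^{-iux-u^2/(2m)}\hat\psi(u)\,du,\qquad \hat q=\frac{\hat p'}m. \tag{2.1}$$

The function $\hat p$ is real because $\hat\psi(-u)$ is the conjugate of $\hat\psi(u)$. The summands in $\hat\psi(u)$ are independent, with mean $\psi(u)$ and modulus at most $e^{u^2/(2\ell)}$. Hence $\|\hat\psi(u)-\psi(u)\|\le n^{-1/2}e^{u^2/(2\ell)}$. For $k=0,1$, Fourier inversion, Minkowski's inequality and $|\psi|\le1$ give

$$\begin{aligned}\pi\|\hat p^{(k)}(x)-p^{(k)}(x)\|&\le\int_0^Tu^kn^{-1/2}e^{u^2/(2\ell)-u^2/(2m)}\,du+\int_T^\infty u^ke^{-u^2/(2m)}\,du\\&\le(T^{k+1}+mT^{k-1})\,e^{-T^2/(2m)}.\end{aligned}$$

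Here the first integrand is largest at $T$, since $\ell\le m$, and in the second integral we used $u^k\le T^{k-1}u$. As $e^{-T^2/(2m)}\le n^{-\rho/2}$, we have proved the following theorem.

THEOREM 2.1. *Under* (1.1), *for every $G$ and $k=0,1$,*

$$\sup_x\mathrm E[(\hat p^{(k)}(x)-p^{(k)}(x))^2]\le Cn^{-\rho}(\log n)^{k+1}.$$

*In particular, for every $x$,*

$$\|\hat p(x)-p(x)\|+\|\hat q(x)-q(x)\|\le C\varepsilon. \tag{2.2}$$

*Remark* 2.1. In [6] the argument is the sum $y=mx$. The substitution $u=mt$ shows that the estimates (2.7) and (2.11) of [6], with the cutoffs $M=N=T/m$ chosen there, are $\hat p(x)/m$ and $\hat q(x)/m$. Thus Theorem 2.1 contains Theorems 2.1 and 2.2 of [6], and their threshold $\delta(n)$ corresponds to $\delta=m\delta(n)$ below.

## 3. Empirical Bayes estimation when $G$ is supported on $[0,1]$

We begin with a lemma that holds for every $G$. Fix $\delta>0$ and put $h=\max\{\hat p,\delta\}$, so that $|h-p|\le|\hat p-p|+\delta$. Let $I(x)$ be a nonrandom compact interval whose endpoints are measurable in $x$, and define

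$$\hat g(x)=\text{the point of }I(x)\text{ nearest to }\hat q(x)/h(x),\qquad t_n=X+\hat g(X). \tag{3.1}$$

Completing the square shows that $\hat g(x)$ minimizes $h(x)s^2-2\hat q(x)s$ over $s\in I(x)$. This quadratic estimates $p(x)s^2-2q(x)s$, which is $p(x)$ times the posterior loss of the action $x+s$, apart from a term free of $s$.

LEMMA 3.1. *Let $L>0$, and suppose that $I(x)\subseteq[-B,B]$ for $|x|\le L$. For every nonrandom measurable $v$ with $v(x)\in I(x)$,*

$$\begin{aligned}D(t_n,G)\le{}&\mathrm E[(v(X)-g(X))^2\mathbf 1\{|X|\le L\}]\\&+\mathrm E[(\hat g(X)-g(X))^2\mathbf 1\{|X|>L\}]+CLB^2(\varepsilon+\delta).\end{aligned} \tag{3.2}$$

PROOF. Fix $x\in[-L,L]$ and suppress it from the notation. By minimality, $h(\hat g^2-v^2)-2\hat q(\hat g-v)\le0$. Since $pg=q$,

$$\begin{aligned}p(\hat g-g)^2-p(v-g)^2&=p(\hat g^2-v^2)-2q(\hat g-v)\\&\le(p-h)(\hat g^2-v^2)-2(q-\hat q)(\hat g-v)\\&\le B^2(|\hat p-p|+\delta)+4B|\hat q-q|.\end{aligned}$$

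By (2.2), the last line has expectation at most $CB^2(\varepsilon+\delta)$. Integrate over $[-L,L]$ and apply (1.3), using the independence of $X$ and the function $\hat g$. ∎

Now let $G$ be supported on $[0,1]$. Take $I(x)=[-x,1-x]$, so that $t_n$ is $X+\hat q(X)/h(X)$ retracted to $[0,1]$. The Bayes rule also takes values in $[0,1]$, so Lemma 3.1 applies with $v=g$ and $L=\log n$. The first term of (3.2) vanishes. The second is at most

$$\mathrm P[|X|>\log n]\le n^{-1}\mathrm E[e^{1+|W|}]\le C/n.$$

This proves the following theorem.

THEOREM 3.1. *Assume* (1.1), *and let $G$ be supported on $[0,1]$. For every $\delta>0$, the rule* (3.1) *with $I(x)=[-x,1-x]$ satisfies*

$$D(t_n,G)\le C(\log n)^3\,(n^{-\rho/2}\log n+\delta).$$

*In particular, if $0<a<1$ and $\delta=mn^{-\rho/(2+a)}$, then*

$$D(t_n,G)\le Cn^{-\rho/(2+a)}(\log n)^4.$$

By Remark 2.1, the last rule is exactly that of Theorems 3.1 and 3.2 of [6]. Since $a<1$, assertion (A) follows, with a constant depending only on $a$ and $\bar m$.

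## 4. Empirical Bayes estimation when $\mathrm E[\theta^2]<\infty$

For unbounded $\theta$ we change the intervals. Put $K=1+\mathrm E[\theta^2]$, fix $L\ge1$, and take

$$I(x)=[-B,B]\quad\text{for }|x|\le L,\qquad I(x)=\{0\}\quad\text{for }|x|>L. \tag{4.1}$$

The function $v(x)=\mathrm E[W\mathbf 1\{|W|\le B\}\mid X=x]\,\mathbf 1\{|x|\le L\}$ takes its value in $I(x)$. By (1.2) and the inequalities of Jensen and Markov,

$$\|v(X)-g(X)\|^2\le\mathrm E[W^2\mathbf 1\{|W|>B\}]+B^2\,\mathrm P[|X|>L]\le\frac Cn+\frac{KB^2}{L^2}. \tag{4.2}$$

The last step uses $\mathbf 1\{|W|>B\}\le e^{|W|}/n$ and $\mathrm E[X^2]\le K$. Outside $[-L,L]$ we have $\hat g=v=0$, so the first two terms of (3.2) add up to the left side of (4.2). Therefore

$$D(t_n,G)\le CB^2\{L(\varepsilon+\delta)+KL^{-2}\}. \tag{4.3}$$

Substituting $\delta=1/n$ and $L=n^{\rho/6}$ gives the next theorem.

THEOREM 4.1. *Assume* (1.1) *and $\mathrm E[\theta^2]<\infty$. The rule defined by* (3.1) *and* (4.1), *with $\delta=1/n$ and $L=n^{\rho/6}$, satisfies*

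$$D(t_n,G)\le C(1+\mathrm E[\theta^2])\,n^{-\rho/3}(\log n)^3.$$

Since $a/(2+a)<1/3$ and $\mathrm E[\theta^2]\le1+\mathrm E[|\theta|^{2+\gamma}]$, this rule attains the rates in (A) and (B), under their respective hypotheses, for all $a$ and $\gamma$ at once.

It remains to obtain (B) for the particular rule of [6], namely

$$t_n^*=X+\tilde g(X),\qquad\tilde g=\hat q/h,\qquad\delta=(m/(2\pi))^{1/2}n^{-\beta},\qquad0<\beta<\rho/2. \tag{4.4}$$

(The summand $X=y/m$ is missing from the printed formula (4.5) of [6], but is required by their (1.4) and (4.6).)

COROLLARY 4.1. *Assume* (1.1) *and $\mathrm E[\theta^2]<\infty$. The rule* (4.4) *satisfies*

$$D(t_n^*,G)\le c(\beta,\bar m)(1+\mathrm E[\theta^2])\,(n^{-2\beta/3}+n^{-(\rho-2\beta)})(\log n)^2.$$

*In particular,* (B) *holds.*

PROOF. Let $\hat g$ and $v$ be as above, with the $\delta$ of (4.4) and $L=n^{\beta/3}$. We show that the retraction moves $\tilde g$ very little. Put $\lambda=p/\max\{p,\delta\}\in(0,1]$. Since $\lambda v\in I$ and $\hat g$ is the point of $I$ nearest to $\tilde g$,

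$$|\tilde g-\hat g|\le|\tilde g-\lambda v|\le|\tilde g-\lambda g|+|g-v|.$$

Also,

$$h|\tilde g-\lambda g|=|\hat q-q+\lambda g(\max\{p,\delta\}-h)|\le|\hat q-q|+|g|\,|\hat p-p|.$$

Now $h\ge\delta$ and $\|g(X)\|\le\|W\|\le1$. Applying (2.2) conditionally on $X$, we obtain

$$\|\tilde g(X)-g(X)\|\le\|\hat g(X)-g(X)\|+\|v(X)-g(X)\|+C\varepsilon/\delta.$$

By (1.3), (4.2) and (4.3),

$$D(t_n^*,G)\le CB^2\{L(\varepsilon+\delta)+KL^{-2}\}+C\varepsilon^2/\delta^2.$$

The stated bound follows because $\beta<\rho/2$ implies $\varepsilon\le c(\beta,\bar m)\delta$. ∎

## 5. Concluding remarks

The complete proof that both rates of [6] can be attained consists of the Fourier bound in Section 2, the three-line calculation in Lemma 3.1, and (4.2). Only the first of these has a counterpart in [6]. The ratio inequality (3.5) of [6] is not needed for it, and neither Lemma 3.1 nor Lemma 4.1 of [6] is needed anywhere. For Theorem 4.1 the hypothesis on $G$ is used once, to bound $\mathrm P[|X|>L]$. The constant depends on a moment of $G$, as does the constant in Lemma 4.1 of [6].

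The exponents obtained here are not claimed to be optimal. For identical components and priors on a fixed compact interval, the best possible order is $n^{-1}(\log n/\log\log n)^2$; see Chen and Wu [1].

## REFERENCES

[1] Chen, J. and Wu, Y. (2026). Sharp regret–Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation, arXiv:2605.02070.

[2] Jana, S., Polyanskiy, Y., Teh, A. and Wu, Y. (2023). Empirical Bayes via ERM and Rademacher complexities: the Poisson model, arXiv:2307.02070.

[3] Jiang, W. (2020). On general maximum likelihood empirical Bayes estimation of heteroscedastic IID normal means, *Electron. J. Statist.*, **14**, 2272–2297.

[4] Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means, *Ann. Statist.*, **37**, 1647–1684.

[5] Johns, M. V., Jr. and Van Ryzin, J. (1972). Convergence rates for empirical Bayes two-action problems II, Continuous case, *Ann. Math. Statist.*, **43**, 934–947.

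[6] O'Bryan, T. E. and Susarla, V. (1976). Rates in the empirical Bayes estimation problem with non-identical components, Case of normal distributions, *Ann. Inst. Statist. Math.*, **28**, Part A, 389–397.

[7] Robbins, H. (1956). An empirical Bayes approach to statistics, *Proc. Third Berkeley Symp. Math. Statist. Prob.*, **1**, 157–163.

[8] Robbins, H. (1964). The empirical Bayes approach to statistical decision problems, *Ann. Math. Statist.*, **35**, 1–20.

[9] Singh, R. S. (1979). Empirical Bayes estimation in Lebesgue-exponential families with rates near the best possible rate, *Ann. Statist.*, **7**, 890–902.

[10] Susarla, V. (1974). Rate of convergence in the sequence-compound squared-distance loss estimation problem for a family of *m*-variate normal distributions, *Ann. Statist.*, **2**, 118–133.

[11] Xie, Z. (2026). Nonparametric empirical Bayes confidence intervals, arXiv:2605.08551.

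[12] Zhang, C.-H. (1997). Empirical Bayes and compound estimation of normal means, *Statist. Sinica*, **7**, 181–193.

[13] Zhao, Z. and Sugasawa, S. (2026). Nonparametric *f*-modeling for empirical Bayes inference with unequal and unknown variances, arXiv:2604.21865.
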